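# TIMESTEP WEIGHTING IN TRAINED DIFFUSION CLASSIFIERS: MINIMAX OPTIMALITY AND THE LIMIT OF THE SHARING GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion classifier selects the label whose denoising losses have the smallest weighted sum. For a misspecified Gaussian scorer, generically no weighting recovers the Bayes partition, and on real models the best shared weighting stays below a label-aware pointwise ceiling. We determine what weighting achieves when the scorer comes from training, without a Gaussian assumption. One explicit nonnegative weighting gives every scorer that fits its training objective an excess risk of $O(n^{-\beta(1+\alpha)/(2\beta+m)})$, for $\beta$-Hölder class densities on an unknown $m$-dimensional manifold with margin exponent $\alpha$. The bound holds for every $\beta$, is independent of the ambient dimension, and is minimax optimal for $\alpha\le\min(1,m/\beta)$. It needs no capacity control and covers a model that has memorised its data. Monotone weightings cannot give this guarantee: on one smooth problem they all incur excess risk $\Omega(n^{-4/(4+m)})$, while ours attain every exponent below one. Finally, for the memorised scorer and arbitrary class densities, the ceiling tends to one and the shared optimum tends to the Bayes accuracy. The sharing gap therefore converges exactly to the Bayes error.

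## 1 INTRODUCTION

A class-conditional diffusion model becomes a classifier once its denoising losses are pooled across noise levels (Li et al., 2023; Clark & Jaini, 2023). With exact denoisers, the evidence lower bound (ELBO) prescribes the pooling weights. Trained denoisers are not exact, so the weights must also compensate for errors in the model.

Anonymous (2027) asked how far this compensation can go and found two limitations. In a Gaussian model with a misspecified covariance, generically no weighting preserves the Bayes partition. On Stable Diffusion 1.5, weights chosen separately for each labelled image recover 91–99 of 100 labels, whereas one shared weighting recovers 81–92. Their tests do not validate the Gaussian model, and they leave open both the population meaning of the gap and whether input-dependent weights could realise it.

We answer the population questions for scorers defined by training. The only assumption on the scorer is that its training loss is nearly minimal above a noise floor. The exact minimiser generates nothing but copies of the training points, and its full ELBO classifier is the inconsistent nearest-neighbour rule. Nevertheless, changing only the timestep weights makes its convergence rate as good as that of any learning method.

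**Contributions.**

1. **Optimality of shared weighting.** A shared weighting is consistent for all bounded class laws (Theorem 1). An explicit nonnegative weighting attains the minimax rate at every smoothness level, for every scorer that fits its training objective (Theorem 2, Proposition 4).
2. **A monotone obstruction.** The weightings of Kingma & Gao (2023) lose a polynomial factor, even when tuned to the distribution and the test input (Theorem 5).
3. **The limit of the sharing gap.** For the exact training optimum, the gap converges to the Bayes error, with no smoothness assumption on the densities (Theorem 6).

## 2 RELATED WORK

**Diffusion classifiers.** The ceiling, shared optimum and sharing gap are due to Anonymous (2027). Identities between denoising error and likelihood go back to Duncan (1970); Kong et al. (2023) give a pointwise form, and Li & Yan (2024) use a density formula to justify ELBO classification. Chen et al. (2024) derive the classifier associated with empirical denoisers. We know of no earlier minimax analysis of timestep weighting.

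**Statistical theory of diffusion models.** Near-minimax generation is known for networks of controlled size (Oko et al., 2023), including on manifolds (Azangulov et al., 2024). Chewi et al. (2025) convert accurate population scores into density estimates. Li et al. (2024) show that the empirical score generates a kernel density estimate. We assume neither a size restriction nor population accuracy.

**Extrapolation and nonparametric classification.** The rate in Theorem 2 and its final margin argument come from Audibert & Tsybakov (2007). Richardson extrapolation of kernel estimates is classical (Schucany & Sommers, 1977), also on the logarithmic scale (Terrell & Scott, 1980). The closest classification results concern nearest neighbours. Samworth (2012) shows that nonnegative neighbour weights stop at $n^{-4/(4+d)}$ and that signed weights go further. Okuno & Shimodaira (2020) obtain the faster rates by extrapolating across neighbourhood sizes. We use the same extrapolation principle. For denoising losses it can be implemented with nonnegative weights, and nonnegativity is what controls classes whose densities vanish.

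## 3 PROBLEM SETUP: TRAINED SCORERS AND POPULATION REACHABILITY

**Data.** There are $C\ge2$ equally likely classes with laws $P_1,\dots,P_C$ on the closed unit ball of $\mathbb R^d$. Write $\mu$ for their average, $(X,Y)$ for a test pair, and $\eta_c(x)=\Pr(Y=c\mid X=x)$. A rule $g$ has error probability $R(g)$, and the Bayes error is $R^\star$. Training uses $n$ independent points $X_{c1},\dots,X_{cn}$ from each class, with empirical laws $\hat P_c$. The symbol $\mathbb E$ averages over training.

**Scorers and weightings.** A *scorer* is a family of measurable denoisers $D_c(y,\sigma)$ with values in the unit ball. Clipping to that ball never increases a loss. The scorer may depend on the sample in any measurable way. Its noise-prediction loss is
$$L(x,c,\sigma)=\sigma^{-2}E_Z\|D_c(x+\sigma Z,\sigma)-x\|^2,\qquad Z\sim\mathcal N(0,I_d).$$
A *weighting* is a nonzero nonnegative measure $w$ on $(0,\infty)$ with $M_w=\int\sigma^{-2}dw<\infty$. The rule $g_w$ minimises $S^w_c(x)=\int L(x,c,\sigma)\,w(d\sigma)$ over $c$, with ties going to the smallest index. The ELBO weighting with floor $h$ is $w_h(d\sigma)=\mathbf 1\{\sigma\ge h\}\,d\sigma/\sigma$, and we write $S^h_c$ for its scores.

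**Do finite schedules suffice?** Draw $\sigma_1,\dots,\sigma_T$ independently from $\sigma^{-2}w/M_w$ and give $\sigma_t$ the weight $M_w\sigma_t^2/T$. The squared denoising error lies in $[0,4]$. By Hoeffding's inequality, each score is therefore reproduced with $L^p$ error
$$O_p(M_wT^{-1/2}),\tag{1}$$
even with one independent noise draw per timestep.

**When does a scorer fit?** The training loss at each $\sigma$ is minimised by the posterior mean under $\hat P_c$. We call this the *memorised scorer* and mark its scores with a hat. The optimisation error of any scorer is
$$\varepsilon_h=\frac1{Cn}\sum_{c,i}\big[S^h_c(X_{ci})-\hat S^h_c(X_{ci})\big]\ \ge0.$$
It involves only training points and noise levels above $h$.

**Which labels are reachable?** We use the population, zero-margin versions of the definitions in Anonymous (2027). The set $\mathcal R(x)$ contains the labels that uniquely minimise $S^w_\cdot(x)$ for some $w$. Given the scorer, put
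$$O=\Pr\big(Y\in\mathcal R(X)\big),\qquad G^\star=\sup_w\Pr\big(Y\text{ uniquely minimises }S^w_\cdot(X)\big).$$
The sharing gap is $O-G^\star$. By (1), restricting to finite schedules changes neither quantity.

## 4 SHARED WEIGHTING OF TRAINED SCORERS

We first establish consistency, then the optimal rate, and then an obstruction for monotone weights.

### 4.1 Can one weighting reach the Bayes risk?

Let $I_h=H(Y\mid X+hZ)-H(Y\mid X)$ be the label information destroyed by noise of size $h$.

**Theorem 1 (Consistency for every distribution).** *Let $n\ge3$ and $h=(8/\log n)^{1/2}$. For all class laws and every scorer,*
$$\mathbb E R(g_{w_h})-R^\star\le\big(2I_h+4\,\mathbb E\varepsilon_h+5n^{-1/4}\log n\big)^{1/2}.$$
*Moreover, $I_h\to0$ as $h\to0$. The rule is therefore consistent whenever $\mathbb E\varepsilon_h\to0$.*

*Proof outline.* The exponentiated scores define a subprobability law for $(X,Y)$. Its divergence from the true law is $I_h$ plus the population excess loss, which the floor ties to $\varepsilon_h$. See Appendix A.

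### 4.2 Does sharing or nonnegativity slow convergence?

**Model and assumptions.** Fix $m\ge1$, $\beta>0$, $\alpha\ge0$, $K\ge1$ and $r\in(0,1]$. The family $\mathcal P(\beta,\alpha)$ consists of problems, in any ambient dimension, with three properties.

- **Geometry.** The data lie on a compact $m$-dimensional submanifold $\mathcal M$ of the unit ball, without boundary. Each $x\in\mathcal M$ has a chart $\gamma_x:\{v\in\mathbb R^m:\|v\|\le r\}\to\mathcal M$ with $\gamma_x(0)=x$ and isometric differential at $0$. The chart is $2$-bi-Lipschitz, covers $\mathcal M\cap B(x,r/2)$, and has derivatives up to order $\lceil\beta\rceil+m+1$ bounded in norm by $K$.
- **Smoothness.** Each $P_c$ has a volume density $f_c$, and each $f_c\circ\gamma_x$ has $\beta$-Hölder norm at most $K$, defined using derivatives up to order $\lceil\beta\rceil-1$. The marginal density $f=C^{-1}\sum_cf_c$ is at least $1/K$. Individual class densities may vanish.
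- **Margin.** With $\Gamma_c=\max_j\eta_j-\eta_c$, we have $\mu(0<\Gamma_c\le t)\le Kt^\alpha$ for all $c$ and $t>0$.

Every smooth compact submanifold without boundary satisfies the chart conditions for some $r,K$. The margin condition is vacuous when $\alpha=0$.

**The weighting.** For an integer $k\ge0$, define
$$\sum_{j=0}^ka_jz^j=\prod_{i=1}^k\frac{4^i-z}{4^i-1},\qquad w_{h,k}=\sum_{j=0}^ka_j\,w_{2^jh}.\tag{2}$$
The $a_j$ alternate in sign, with $1\le a_0\le3/2$ and $|a_{j+1}|\le|a_j|\sum_i4^{-i}\le|a_j|/3$. Their partial sums therefore lie in $[2/3,3/2]$, and their total is one. Hence $w_{h,k}$ is **nonnegative** and equals the ELBO weighting above $2^kh$.

For $k=1$, it multiplies the ELBO weight on $[h,2h)$ by $4/3$. For $k=2$, the multipliers on the first two octaves are $64/45$ and $44/45$.

**Theorem 2 (Optimal shared weighting).** *Let $2k+2\ge\beta$ and $h=n^{-1/(2\beta+m)}$. For every problem in $\mathcal P(\beta,\alpha)$ and every scorer,*
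$$\mathbb E R(g_{w_{h,k}})-R^\star\le A\Big[n^{-\frac{\beta(1+\alpha)}{2\beta+m}}+(\mathbb E\varepsilon_h)^{\frac{1+\alpha}{2+\alpha}}\Big].$$
*The constant $A$ depends only on $(m,C,K,r,\beta,\alpha,k)$, and not on $d$. The same bound holds for a sampled schedule of $T\ge h^{-2\beta-4}$ timesteps with one noise draw each.*

*Proof outline.* For a class with appreciable density at $x$, the truncated ELBO has an expansion in even powers of the floor. The weighting (2) cancels these terms, including those caused by curvature. Other classes admit no uniform logarithmic expansion, but they have already accumulated too much loss above $2^kh$, and nonnegative weights cannot remove it. A convexity argument transfers both statements to an arbitrary scorer. See Appendix B.

The memorised scorer has $\varepsilon_h=0$, and any scorer with $\mathbb E\varepsilon_h=O(h^{\beta(2+\alpha)})$ has the same rate. Without a margin assumption, it is enough to fit as well as the truth does.

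**Corollary 3 (No capacity control).** *In the setting of Theorem 2, suppose that $\sum_{c,i}S_c^h(X_{ci})$ is at most its value for the true posterior-mean denoisers. Then the expected excess risk is $O(n^{-\beta/(2\beta+m)})$. This covers every minimiser of that training loss over any model class containing the true denoisers.*

**Proposition 4 (Minimax lower bound).** *Let $C=2$ and $\alpha\le\min(1,m/\beta)$. For $r$ small enough and $K$ large enough, every learning rule has expected excess risk $\Omega(n^{-\beta(1+\alpha)/(2\beta+m)})$ on some problem in $\mathcal P(\beta,\alpha)$.*

The corollary is proved in Appendix B.4. The proposition uses Assouad's method (see Tsybakov, 2009). We give the construction in Appendix C because our family requires a smooth, everywhere positive marginal density.

Thus signed weights, input-dependent weights and discriminative training all leave the worst-case rate unchanged in this range.

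### 4.3 Are monotone weightings enough?

Call $w$ *monotone* if $w(d\sigma)=\omega(\sigma)\,d\sigma/\sigma$ with $\omega$ nondecreasing. These are the weightings that Kingma & Gao (2023) interpret as ELBOs under Gaussian augmentation. They include $w_h$ for every $h$.

**Theorem 5 (Monotone obstruction).** *For each $m\ge1$ there are a constant $a>0$ and a fixed two-class problem on an $m$-dimensional manifold, with positive $C^\infty$ densities and margin exponent one, on which the memorised scorer satisfies*
$$\mathbb E R(g_w)-R^\star\ge a\,n^{-4/(4+m)}$$
*for every $n$ and every monotone $w$. The weighting may depend on $n$, the problem and the test input, but not on the training sample.*

*Proof outline.* The data lie on two parallel spheres. Moving a training point to the test point's sphere lowers its class's truncated ELBO score at every floor. Near the boundary, a statistically undetectable change lets the wrong class dominate in this order. See Appendix C.

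On the same problem, Theorem 2 gives $O(n^{-2\beta/(2\beta+m)})$ for every $\beta$. Raising one octave of the ELBO weighting by a third already gives $O(n^{-8/(8+m)})$, which beats every monotone weighting.

## 5 THE LIMIT OF THE SHARING GAP

A label-blind rule cannot exceed accuracy $1-R^\star$, so the preceding results leave it little to gain over a shared weighting. The label-aware ceiling behaves differently.

**Theorem 6 (The gap converges to the Bayes error).** *Suppose the class laws have densities with respect to the volume of an embedded $C^1$ submanifold of dimension $m\ge1$, where $m=d$ is allowed. Use the memorised scorer. For $\mu$-almost every $x$, each label with $\eta_c(x)>0$ belongs to $\mathcal R(x)$ with probability tending to one. Furthermore,*
$$O\to1,\qquad G^\star\to1-R^\star,\qquad O-G^\star\to R^\star$$
*in probability as $n\to\infty$.*

*Proof outline.* At noise levels slightly above the spacing of the training points, all locally present classes have the same leading loss. Sampling fluctuations decide their order, and these become independent across classes and separated octaves. Each present class therefore wins on some octave. Theorem 1 identifies the shared optimum. See Appendix D.

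The gap thus stays positive whenever the classes overlap, while the part of it that any label-blind rule can recover tends to zero. A positive gap, even at the population level, is compatible with shared weighting being optimal.

## 6 CONCLUSION AND LIMITATIONS

Timestep weighting alone is enough to regularise a diffusion classifier that fits its training objective. Sharing and nonnegativity cost nothing in minimax rate, whereas monotonicity costs a polynomial factor. At the exact training optimum, the sharing gap measures irreducible error.

We assume bounded data and equal priors. Theorem 2 places smoothness on the class densities, uses $\beta$ and $m$ to choose the weighting, and does not minimise the number of timesteps. Theorem 5 does not cover weights selected using the training sample. Theorem 6 uses noise levels that shrink with $n$, so it does not predict the gap on a fixed Stable Diffusion grid. A scorer trained on another distribution need not have small $\varepsilon_h$, and the obstructions of Anonymous (2027) may then apply.

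## A FROM THE DENOISING LOSS TO CONSISTENCY

### A.1 Path likelihoods

This subsection records standard identities. For a law $P$ on the unit ball, put
$$\varphi_Z(\xi)=e^{\langle Z,\xi\rangle-\|\xi\|^2/2},\qquad W_P=\int\varphi_Z\Big(\frac{u-x}\sigma\Big)P(du),\qquad\Phi_P(x,\sigma)=E_Z\log W_P.$$

Fix $\sigma$, and let $V$ be the coordinate process on Wiener space over $[0,\sigma^{-2}]$. For a denoiser $D$, write $D_s=D(V_s/s,s^{-1/2})$ and define the densities
$$\mathsf p_x=e^{\langle x,V_{\sigma^{-2}}\rangle-\|x\|^2/(2\sigma^2)},\qquad\mathsf p_P=\int\mathsf p_u\,P(du),\qquad\mathsf q_D=e^{\int\langle D_s,dV_s\rangle-\frac12\int\|D_s\|^2ds}.$$
Each integrates to one because the drifts are bounded. Abbreviate $\mathsf p_c=\mathsf p_{P_c}$, $\hat{\mathsf p}_c=\mathsf p_{\hat P_c}$ and $\mathsf q_c=\mathsf q_{D_c}$.

Let $E_x$ denote expectation under $\mathsf p_x$. Under this law $V_s=sx+B_s$ for a Brownian motion $B$. With $Z=\sigma B_{\sigma^{-2}}$, we have $\mathsf p_P/\mathsf p_x=W_P$.

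**Lemma 7.** *Every scorer satisfies $S_c^\sigma(x)=E_x\log(\mathsf p_x/\mathsf q_c)$. If $D^P$ is the posterior-mean denoiser of $P$, then $\mathsf q_{D^P}=\mathsf p_P$ and*
$$\mathrm{KL}(\mathsf p_P\|\mathsf q_D)=\tfrac12\int_0^{\sigma^{-2}}E_{\mathsf p_P}\|D_s-D_s^P\|^2ds.\tag{3}$$
*In particular, $\hat S^\sigma_c=-\Phi_{\hat P_c}(\cdot,\sigma)$, and $\varepsilon_\sigma=C^{-1}\sum_c\mathrm{KL}(\hat{\mathsf p}_c\|\mathsf q_c)$ is nonincreasing in $\sigma$.*

*Proof.* Under $\mathsf p_x$,
$$\log(\mathsf p_x/\mathsf q_D)=\int\langle x-D_s,dB_s\rangle+\tfrac12\int\|x-D_s\|^2ds.\tag{4}$$
Take expectations and change variables from $s$ to the noise level $s^{-1/2}$. This gives the first claim. Itô's formula gives $d\mathsf p_P=\mathsf p_P\langle D^P_s,dV_s\rangle$, so $\mathsf p_P=\mathsf q_{D^P}$. Subtract the first claim for $D^P$ from that for $D$ and average over $x\sim P$. Orthogonality of conditional expectation then gives (3). □

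### A.2 Proof of Theorem 1

Work at level $h$ and set $\tilde\eta_c(x)=C^{-1}\exp E_x\log(\mathsf q_c/\mathsf p_\mu)$. By Lemma 7, minimising $S^h_c(x)$ is the same as maximising $\tilde\eta_c(x)$. Every minimiser $c$ therefore satisfies
$$\max_j\eta_j(x)-\eta_c(x)\le\sum_j|\eta_j(x)-\tilde\eta_j(x)|.\tag{5}$$

Jensen's inequality gives $\sum_c\int\tilde\eta_c\,d\mu\le1$. Since $\mathsf p_c/(C\mathsf p_\mu)$ is the label posterior given $X+hZ$,
$$\sum_c\int\eta_c\log\frac{\eta_c}{\tilde\eta_c}\,d\mu=I_h+\frac1C\sum_c\mathrm{KL}(\mathsf p_c\|\mathsf q_c).\tag{6}$$
Place the missing mass on an extra point and apply Pinsker's inequality. The squared $\mu$-integral of the right side of (5) is then at most twice (6).

Let $\chi_c=\chi^2(\hat{\mathsf p}_c\|\mathsf p_c)$. The integrand in (3) lies in $[0,4]$, so replacing the law $\mathsf p_c$ there by $\hat{\mathsf p}_c$ costs at most $h^{-2}\sqrt{\chi_c}$. Inserting the memorised denoiser and using $\mathrm{KL}\le\chi^2$ gives
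$$\mathrm{KL}(\mathsf p_c\|\mathsf q_c)\le2\,\mathrm{KL}(\hat{\mathsf p}_c\|\mathsf q_c)+2\chi_c+h^{-2}\sqrt{\chi_c}.$$
By independence and convexity of $t\mapsto1/t$,
$$\mathbb E\chi_c\le\frac1n\int P_c(du)\int\frac{\mathsf p_u^2}{\mathsf p_c}\le\frac1n\iint e^{\|u-v\|^2/h^2}P_c(du)P_c(dv)\le n^{-1/2}.\tag{7}$$
These bounds prove the inequality, since $4n^{-1/2}+\frac14n^{-1/4}\log n\le5n^{-1/4}\log n$.

Finally, the path $V_s=sX+B_s$ determines $X=\lim_sV_s/s$. Martingale convergence gives $\Pr(Y=c\mid V_s)\to\eta_c(X)$. Entropy is bounded and continuous on the simplex, so $I_h\to0$. □

## B THE OPTIMAL RATE

Implicit constants in this appendix may depend on the parameters in Theorem 2, on a moment order $p$, and on a threshold $\theta$ chosen in B.3. They never depend on $x$, $d$ or the scorer. A quantity is *negligible* if it is $O(\sigma^a)$ for every $a$. We may assume that $n$ is large.

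### B.1 Expansion in the noise floor

Since $f\ge1/K$, the volume of $\mathcal M$ is at most $K$. The chart conditions then show that $O(t^{-m})$ balls of radius $t\le r$, centred on $\mathcal M$, cover it.

Fix $x\in\mathcal M$ and write $\gamma=\gamma_x$ and $q=\lceil\beta\rceil$. Let $\zeta=\zeta(Z)$ be the largest of
$$1,\qquad\max_{1\le j\le q+1}\ \sup_{\|v\|\le r}\|\nabla_v^j\langle Z,\gamma(v)\rangle\|,\qquad\sup_{u\in\mathcal M\setminus\{x\}}\frac{|\langle Z,u-x\rangle|}{\|u-x\|}.$$
The middle term has mean $O(1)$ by the Sobolev embedding $H^m\subset L^\infty$ on the chart domain, because every derivative involved has variance $O(1)$. In the last term, points in the chart contribute at most twice the middle term. The remaining points are at distance at least $r/2$ and lie in $O(1)$ charts, so their contribution also has mean $O(1)$.

The function $\zeta$ is $O(1)$-Lipschitz, so Gaussian concentration makes it sub-Gaussian with an $O(1)$ constant. Put $\ell=\log(1/\sigma)$ and $\Omega=\{\zeta\le\ell\}$. The complement of $\Omega$ has negligible probability.

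**Lemma 8.** *Let $P$ be one of $P_1,\dots,P_C,\mu$, with density $f_P$. Put $z=D\gamma(0)^\top Z\sim\mathcal N(0,I_m)$. As $\sigma\to0$:*

*(a) Uniformly on $\Omega$,*
$$W_P=\sigma^m(2\pi)^{m/2}e^{\|z\|^2/2}\big(f_P(x)+o(1)\big),\qquad\sup_{u\in\mathcal M}\varphi_Z\Big(\frac{u-x}{\sigma}\Big)\lesssim e^{\|z\|^2/2}.$$

*(b) If $f_P(x)\ge\theta>0$, there are coefficients $b_i(x)$ independent of $\sigma$ such that*
$$\Phi_P(x,\sigma)=m\log\sigma+\tfrac m2\log(2\pi e)+\log f_P(x)+\sum_{0<2i<\beta}b_i(x)\sigma^{2i}+O(\sigma^\beta).$$

*Proof.* The displacement
$$\xi_\sigma(v)=\frac{\gamma(\sigma v)-x}{\sigma}=\int_0^1D\gamma(t\sigma v)\,v\,dt$$
extends through $\sigma=0$. Define $\rho_\sigma$ by
$$\varphi_Z(\xi_\sigma(v))=\exp\big(\tfrac12\|z\|^2-\tfrac12\|v-z\|^2+\rho_\sigma(v)\big).$$
Then $\rho_0=0$ and $|\partial_\sigma^j\rho_\sigma(v)|\lesssim(\zeta+\|v\|)^{j+2}$ for $1\le j\le q$.

Work on $\Omega$. For $\|v\|\le\ell^2$, we have $|\rho_\sigma(v)|\lesssim\sigma\ell^6=o(1)$. Every other point of $\mathcal M$ has displacement $\|\xi\|\ge\ell^2/2$, so
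$$\varphi_Z(\xi)\le e^{\ell\|\xi\|-\|\xi\|^2/2}\le e^{-\ell^4/16}.$$
This proves the supremum bound and shows that those points contribute negligibly to $W_P$.

Let $g$ be $f_P\circ\gamma$ times the Jacobian of $\gamma$. It has bounded $\beta$-Hölder norm, and $g(0)=f_P(x)$. Taylor's theorem gives, for $\|v\|\le\ell^2$ and some constant $a$,
$$e^{\rho_\sigma(v)}g(\sigma v)=f_P(x)+\sum_{1\le j<q}\sigma^jp_j(v,Z)+O\big(\sigma^\beta(\zeta+\|v\|)^a\big).$$
The $p_j$ are polynomials with $|p_j|\lesssim(\zeta+\|v\|)^{3j}$. The left side is invariant under $(\sigma,v,Z)\mapsto(-\sigma,-v,-Z)$, so $p_j(-v,-Z)=(-1)^jp_j(v,Z)$.

Integrate against $\mathcal N(z,I_m)$. Since $\|z\|\le\ell$, extending the polynomial integrals to $\mathbb R^m$ has negligible cost. We obtain
$$\frac{W_P}{\sigma^m(2\pi)^{m/2}e^{\|z\|^2/2}}=f_P(x)+\sum_{1\le j<q}\sigma^jQ_j(Z)+O(\sigma^\beta\zeta^a),$$
where $|Q_j|\lesssim\zeta^{3j}$ and $Q_j(-Z)=(-1)^jQ_j(Z)$. This proves (a).

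For (b), expand the logarithm of the right side. The coefficient of $\sigma^j$ is a linear combination of products of $Q_i$ whose indices sum to $j$. It therefore has mean zero when $j$ is odd. The remainder is $O(\sigma^\beta\zeta^{a'})$ for a constant $a'$.

Off $\Omega$, these coefficients are polynomially bounded in $\zeta$, and $|\log W_P|\le2\zeta/\sigma+2/\sigma^2$. That event contributes negligibly. Taking expectations and using $E\|z\|^2=m$ proves (b). □

### B.2 Transfer to an arbitrary scorer

Put $\delta=h^\beta=(nh^m)^{-1/2}$ and let $\sigma$ range over $h,2h,\dots,2^kh$. We write $\Delta(x)$ for any nonnegative function of the sample whose $L^p$ norm is $O(\delta)$ for every $p$. Examples are $\delta$ itself, indicators of events of negligible probability, and finite sums of such variables.

Let $\psi(t)=e^{-t}-1+t$, a nonnegative convex function with $\psi(0)=0$. At each level put $\Lambda_c=\log(\hat{\mathsf p}_c/\mathsf q_c)$, and define the local optimisation error
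$$\mathcal E(x)=\sum_{\sigma}\sum_cE_x\big[\hat{\mathsf p}_c\,\psi(\Lambda_c)/\mathsf p_\mu\big].$$
We have $\int\mathsf p_x\,\mu(dx)=\mathsf p_\mu$ and $\int\hat{\mathsf p}_c\psi(\Lambda_c)=\mathrm{KL}(\hat{\mathsf p}_c\|\mathsf q_c)$. Lemma 7 thus gives
$$\int\mathcal E\,d\mu\le(k+1)C\varepsilon_h.\tag{8}$$

**Lemma 9 (Locally common classes).** *If $f_c(x)\ge\theta$ and $\mathcal E(x)\le1$, then*
$$|S_c^\sigma(x)+\Phi_{P_c}(x,\sigma)|\lesssim\Delta(x)+\sqrt{\mathcal E(x)}.$$

*Proof.* Let $U=W_{\hat P_c}/W_{P_c}$. By Lemma 7, the quantity to be bounded is
$$E_x\log(\mathsf p_c/\mathsf q_c)=E_x[\Lambda_c-\log U].$$
For fixed $Z\in\Omega$, Lemma 8(a) shows that $U$ averages $n$ independent variables with mean one and values in $[0,O(\sigma^{-m})]$. By Bernstein's inequality, $\|U-1\|_p\lesssim\delta$ and $\Pr(U<1/2)$ is negligible. Set $\Omega'=\Omega\cap\{U\ge1/2\}$ and consider three contributions.

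*Outside $\Omega'$.* By (4), $\log(\mathsf p_c/\mathsf q_c)$ has $L^2(\mathsf p_x)$ norm $O(\sigma^{-2})$. Its contribution is $O(\sigma^{-2}\Pr_Z(\Omega'^c)^{1/2})$, whose moments over the sample are negligible.

*The term $\log U$ on $\Omega'$.* Its contribution is at most $2E_Z[|U-1|;\Omega]$ in absolute value. Minkowski's inequality bounds the $L^p$ norm of this variable by $O(\delta)$.

*The term $\Lambda_c$ on $\Omega'$.* Here $\hat{\mathsf p}_c/\mathsf p_\mu=UW_{P_c}/W_\mu\gtrsim\theta$. Jensen's inequality gives
$$\psi\big(E_x[\Lambda_c;\Omega']\big)\le E_x[\psi(\Lambda_c);\Omega']\lesssim\mathcal E(x).$$
Since $\psi(t)\gtrsim\min(t^2,|t|)$ and $\mathcal E(x)\le1$, the contribution is $O(\sqrt{\mathcal E(x)})$. □

**Lemma 10 (Locally rare classes).** *Suppose $f_c(x)<\theta$. Outside a sample event of negligible probability, $\mathcal E(x)\le K\theta$ implies*
$$-S_c^\sigma(x)\le\Phi_\mu(x,\sigma)+\log(8K\theta).$$

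*Proof.* The inequality $e^{-t}+2t\ge0$ gives $e^{-t}\le2+2\psi(t)$, so $\mathsf q_c\le2\hat{\mathsf p}_c+2\hat{\mathsf p}_c\psi(\Lambda_c)$. By Jensen's inequality,
$$e^{-S_c^\sigma(x)-\Phi_\mu(x,\sigma)}\le E_x[\mathsf q_c/\mathsf p_\mu]\le2E_Z[W_{\hat P_c}/W_\mu]+2\mathcal E(x).$$
By Lemma 8(a), $E_Z[W_{\hat P_c}/W_\mu;\Omega]$ averages $n$ independent variables in $[0,O(\sigma^{-m})]$ with mean at most $K\theta+o(1)$. Bernstein's inequality shows that it exceeds $2K\theta$ with negligible probability.

The part over $\Omega^c$ has mean at most $C\Pr(\Omega^c)$, because $W_{P_c}\le CW_\mu$. By Markov's inequality, it exceeds $K\theta$ with negligible probability. Outside these two events, the right side above is at most $8K\theta$. □

### B.3 Proof of Theorem 2

Write $w=w_{h,k}$ and
$$A_1=\tfrac m2\log(2\pi e)+m\log2\sum_jja_j,\qquad A_2=\tfrac m2\log(2\pi e)+mk\log2.$$
Choose $\theta\le1/K$ so small that $A_2+\log(8K\theta)\le A_1-2$. We claim that
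$$g_w(x)=c\quad\Longrightarrow\quad\Gamma_c(x)\lesssim\Delta(x)+\sqrt{\mathcal E(x)}.\tag{9}$$
Since $\Gamma_c\le1$, we may assume $\mathcal E(x)\le K\theta$. We may also exclude the events in Lemma 10 by adding their indicators to $\Delta$.

By (2), $\sum_ja_j=1$ and $\sum_ja_j(2^jh)^{2i}=0$ for $1\le i\le k$. Whenever $f_c(x)\ge\theta$, Lemmas 8(b) and 9 therefore give
$$-S_c^w(x)=m\log h+A_1+\log f_c(x)+O\big(\Delta+\sqrt{\mathcal E}\big).\tag{10}$$
This applies to a Bayes label $c^\star$, since $f_{c^\star}(x)\ge f(x)\ge\theta$. If the selected label $c$ also has $f_c(x)\ge\theta$, then (9) follows from (10) and $\Gamma_c\le\log(f_{c^\star}/f_c)$.

If $f_c(x)<\theta$, nonnegativity of the weights and losses gives $S_c^w\ge S_c^{2^kh}$. Lemma 10, followed by Lemma 8(b) for $\mu$, yields
$$-S_c^w(x)\le m\log h+A_1+\log f(x)-1.$$
Comparing with (10) for $c^\star$ shows that $c$ can win only if $\Delta+\sqrt{\mathcal E}\gtrsim1$. This proves (9).

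The excess risk is $\sum_c\int\Gamma_c\mathbf 1\{g_w=c\}\,d\mu$. By (9), it suffices to integrate over the regions where $\Gamma_c\lesssim\Delta$ and where $\Gamma_c\lesssim\sqrt{\mathcal E}$.

For the first region, use Markov's inequality with $p=\alpha+2$ and split $\Gamma_c$ dyadically. The expected contribution is at most a constant times
$$\int\Gamma_c\min\{1,(\delta/\Gamma_c)^p\}\,d\mu\lesssim\sum_{j\ge0}(2^j\delta)^{1+\alpha}2^{-jp}\lesssim\delta^{1+\alpha}.$$

For the second, split at $\Gamma_c=t$. The margin condition and (8) bound the contribution by $O(t^{1+\alpha}+\varepsilon_h/t)$. Take expectations and optimise over $t$.

Finally, $M_w\le h^{-2}$. For $T\ge h^{-2\beta-4}$, the error (1) is $O(\delta)$ and can be added to $\Delta$. □

### B.4 Proof of Corollary 3

The hypothesis and Lemma 7 give $\varepsilon_h\le C^{-1}\sum_c\mathrm{KL}(\hat{\mathsf p}_c\|\mathsf p_c)$. By the first inequality in (7),
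$$\mathbb E\varepsilon_h\le n^{-1}\int\sup_{u\in\mathcal M}\mathsf p_u.$$
Cover $\mathcal M$ by $O(h^{-m})$ balls of radius $h$. A ball centred at $x$ contributes at most $E_Ze^{\zeta}=O(1)$ to the integral, because $\mathsf p_u/\mathsf p_x=\varphi_Z((u-x)/h)$. Hence $\mathbb E\varepsilon_h\lesssim\delta^2$. Apply Theorem 2 with $\alpha=0$. □

## C THE TWO LOWER BOUNDS

Both constructions use $\mathcal M=\mathbb S^m\times\{0,1\}\subset\mathbb R^{m+2}$. Scaling by $1/2$ places it in the unit ball and only rescales the noise levels, so we suppress this factor. We call the last coordinate the *height*.

For $F:\mathbb S^m\to[0,1]$, let $P_F$ be the law of a uniform point $u\in\mathbb S^m$, placed at height $0$ with probability $F(u)$ and at height $1$ otherwise. Take $P_1=P_F$ and $P_2=P_{1-F}$. The marginal is uniform, $\eta_1(u,0)=F(u)$, and choosing the non-Bayes label costs $|2F(u)-1|$.

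### C.1 Proof of Theorem 5

The following comparison is of Slepian type.

**Lemma 11.** *Suppose the test point has height zero and all training points have nonnegative height. At every $\sigma$, $\Phi_{\hat P}$ is nonincreasing in the height of each training point.*

*Proof.* Let $\xi_i$ be the scaled displacements and put $\pi_i=\varphi_Z(\xi_i)/\sum_j\varphi_Z(\xi_j)$. Gaussian integration by parts gives
$$\nabla_{\xi_i}\Phi_{\hat P}=E_Z[\pi_i(Z-\xi_i)]=-E_Z\Big[\pi_i\sum_j\pi_j\xi_j\Big].$$
The last coordinate is nonpositive. □

For a monotone weighting, Fubini's theorem gives $\hat S^w_c=-\int\Phi_{\hat P_c}(\cdot,\sigma)\,d\omega(\sigma)$. Lowering a training point therefore cannot increase its class's score at a test point of height zero.

Take $F(u)=\frac12+\frac14(u_1+\frac12)\in[3/8,7/8]$. The densities are smooth and positive, and the margin condition holds with $\alpha=1$. Consider a test point $(x,0)$ with $x_1=-\frac12-t$ and $0<t\le\frac14$. Its Bayes label is $2$, and predicting $1$ costs $t/2$.

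The orthogonal involution $Qu=2\langle u,x\rangle x-u$ fixes $x$. The class-2 score therefore has the same law as a score computed from a sample of $P_{F_2}$, where $F_2(u)=1-F(Qu)$. Direct calculation gives
$$F(u)-F_2(u)=\frac{1+2t}8\|u-x\|^2-\frac t2.$$
Thus $F_1=\max(F,F_2)$ differs from $F$ by at most $t/2$, and only where $\|u-x\|\le2\sqrt t$. It follows that
$$\chi^2(P_{F_1}\|P_F)\lesssim t^{2+m/2}.$$
For $t\le t_n=a'n^{-2/(4+m)}$ with $a'$ small, Pinsker's inequality bounds the total variation between the two $n$-sample laws by $1/4$.

Since $F_1\ge F_2$, a sample of $P_{F_1}$ can be obtained from a sample of $P_{F_2}$ by lowering points. By Lemma 11, its score is stochastically smaller. For independent samples, the $P_{F_1}$ score is therefore at most the $P_{F_2}$ score with probability at least $1/2$.

Replacing $P_{F_1}$ by the true law $P_F$ shows that $g_w(x,0)=1$ with probability at least $1/4$. This holds separately for every such $x$ and every monotone $w$. The coordinate $u_1$ has positive density near $-1/2$, so the expected excess risk is at least a constant times
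$$\int_0^{t_n}t\,dt\asymp n^{-4/(4+m)}.\qquad\square$$

### C.2 Proof of Proposition 4

Let $h=n^{-1/(2\beta+m)}$, $\delta=h^\beta$ and $\varrho=\delta^{\alpha/m}\in[h,1]$. Fix $u_0\in\mathbb S^m$, and choose a maximal $h$-separated set $u_1,\dots,u_N$ in $\mathbb S^m\cap B(u_0,\varrho/2)$. Then $N\asymp(\varrho/h)^m$.

Let $b$ be a smooth radial bump that equals one up to radius $1/4$, vanishes beyond radius $1/2$, and has negative radial derivative in between. For $s\in\{0,1\}^N$ and a small constant $a$, set $F_s=\frac12+aG_s$, where
$$G_s(u)=(\|u-u_0\|-\varrho)_+^\beta+\delta-2\delta\sum_ls_l\,b\Big(\frac{u-u_l}h\Big).$$

*Smoothness.* Where the first term is positive, its $j$-th derivatives are $O((\|u-u_0\|-\varrho)^{\beta-j})$, uniformly in $\varrho$. The bumps do not overlap and have amplitude $O(h^\beta)$. Hence the $G_s$ have uniformly bounded $\beta$-Hölder norms.

*Margin.* For $t\le\delta/2$, the set $\{|G_s|\le t\}$ lies in shells around the $u_l$. Their total measure is $O(Nh^mt/\delta)=O(t^\alpha)$, since $\alpha\le1$. For $\delta/2<t\le1$, the set lies in $B(u_0,\varrho+t^{1/\beta})$. This ball has measure $O(t^\alpha)$, since $\alpha\beta\le m$. All these problems therefore belong to $\mathcal P(\beta,\alpha)$ for suitable $r$ and $K$.

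*Testing.* Flipping $s_l$ reverses the Bayes label on a set of measure $\asymp h^m$, where a wrong decision costs $2a\delta$. The divergence between the two sample laws is $O(a^2n\delta^2h^m)=O(a^2)$, so their total variation is at most $1/2$ for small $a$. At each point of that set, the two probabilities of a wrong decision sum to at least $1/2$. Averaging over $s$ and summing over $l$ gives excess risk $\gtrsim N\delta h^m\asymp\delta^{1+\alpha}$. □

## D REACHABILITY AT THE SAMPLING SCALE

Fix a point $x$ that is a Lebesgue point of every class density. This holds for $\mu$-almost every $x$. Constants in this appendix may depend on $x$ and on the problem.

For one class with law $P$, write $\lambda$ for its density at $x$. Let $\nu_\sigma$ be $\sigma^{-m}$ times the image of $P$ under $u\mapsto(u-x)/\sigma$. Lebesgue differentiation in a chart shows that $\nu_\sigma$ converges vaguely to $\lambda$ times Lebesgue measure on the tangent plane $T_x$.

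We also have $P(B(x,t))\lesssim t^m$ for all $t$, so integrals of continuous functions with Gaussian decay converge. If $\lambda>0$, then $P(B(x,t))\gtrsim t^m$ for $t\le2$. If $\lambda=0$, then $P(B(x,t))=o(t^m)$ as $t\to0$.

### D.1 The score of one octave

By Lemma 7, the weighting $\mathbf 1_{[\sigma,2\sigma]}(t)\,dt/t$ gives the score
$$B_\sigma=\Phi_{\hat P}(x,2\sigma)-\Phi_{\hat P}(x,\sigma).$$
Let $z$ be the projection of $Z$ onto $T_x$, and define
$$\kappa(\xi)=(2\pi)^{-m/2}E_Ze^{-\|\xi-z\|^2/2},\qquad\kappa_0(\xi)=2^{-m}\kappa(\xi/2)-\kappa(\xi).$$
Both functions have Gaussian decay. On $T_x$, $\kappa$ is the $\mathcal N(0,2I_m)$ density. Thus $\kappa_0$ has integral zero there and is not identically zero.

**Lemma 12.** *Suppose $\lambda>0$. Fix $N\ge1$, let $\sigma=(N/n)^{1/m}$, and put $\xi_i=(X_i-x)/\sigma$. Then*
$$\limsup_{n\to\infty}\ \mathbb E\Big|B_\sigma-m\log2-\frac1{N\lambda}\sum_i\kappa_0(\xi_i)\Big|\lesssim(1+\log N)N^{-3/4},$$
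*with a constant independent of $N$.*

*Proof.* Put $\bar W=\int\varphi_Z\,d\nu_\sigma$ and $U=\sum_i\varphi_Z(\xi_i)/(N\bar W)$. Then
$$\Phi_{\hat P}(x,\sigma)=m\log\sigma+E_Z\log\bar W+E_Z[U-1]-E_Z[U-1-\log U].$$

*The population term.* For each $Z$, we have $\bar W\to\lambda(2\pi)^{m/2}e^{\|z\|^2/2}$. The ball estimates give $e^{-\|Z\|}\lesssim\bar W\lesssim e^{\|Z\|^2}$. By dominated convergence, $E_Z\log\bar W$ has a limit independent of $N$.

*The linear term.* The expected absolute difference between $E_ZU$ and $(N\lambda)^{-1}\sum_i\kappa(\xi_i)$ is at most
$$E_Z\int\Big|\frac{\varphi_Z(\xi)}{\bar W}-\frac{e^{-\|\xi-z\|^2/2}}{\lambda(2\pi)^{m/2}}\Big|\,\nu_\sigma(d\xi).$$
The inner integral tends to zero because the two limiting functions agree on $T_x$. It is $O((1+\|Z\|)^m)$, so its expectation also tends to zero.

*The remainder.* Given $Z$, the variable $U$ has mean one and variance at most
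$$v=\frac{\int\varphi_Z^2\,d\nu_\sigma}{N\bar W^2}\ \longrightarrow\ \frac{(4\pi)^{-m/2}}{N\lambda}.$$
On $\{U\ge1/2\}$, we have $0\le U-1-\log U\le\min\{(U-1)^2,|U-1|\}$. This event contributes at most $\min(v,2)$.

On $\{U<1/2\}$, keep only the displacement $\xi_*$ of smallest norm in the sum defining $U$. This gives
$$0\le U-1-\log U\le-\log U\lesssim1+\log N+\|Z\|^2+\|\xi_*\|^2.$$
The lower ball estimate gives $\Pr(\|\xi_*\|>t)\le e^{-aNt^m}$ for some $a>0$, so $\xi_*$ has bounded moments. By Hölder's and Chebyshev's inequalities, the two contributions total
$$O\big((1+\log N+\|Z\|^2)\min(1,v)^{3/4}\big).$$
Dominated convergence bounds the limit superior of their expectation by $O((1+\log N)N^{-3/4})$.

Apply the three estimates at $2\sigma$ and at $\sigma$, and subtract. □

**Locally absent classes.** We have
$$\log\frac{\varphi_Z(\xi/2)}{\varphi_Z(\xi)}=\tfrac38\|\xi\|^2-\tfrac12\langle Z,\xi\rangle\ge\tfrac14\|\xi\|^2-\tfrac12\|Z\|^2.$$
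Hence $B_\sigma\ge\|\xi_*\|^2/4-d/2$. If $\lambda=0$ and $N$ is fixed, then $\Pr(\|\xi_*\|\le t)\le nP(B(x,t\sigma))\to0$ for every $t$. Consequently,
$$\Pr(B_\sigma>m\log2)\to1.\tag{11}$$

### D.2 Proof of Theorem 6

*The ceiling.* Fix an integer $J$. For $1\le j\le J$, set $N_j=A_n^j$ and $\sigma_j=(N_j/n)^{1/m}$. Let $B_{c,j}$ be the octave score of class $c$ at $\sigma_j$.

By a diagonal argument, we can let $A_n\to\infty$ slowly enough that the following hold for every $j$:

- $\sigma_j\to0$, and (11) holds for every class with $f_c(x)=0$;
- for every other class, $\sqrt{N_j}\int\kappa_0\,d\nu_{\sigma_j}\to0$ and, by Lemma 12,
$$\sqrt{N_j}\,(B_{c,j}-m\log2)=\frac1{f_c(x)\sqrt{N_j}}\sum_i\kappa_0\Big(\frac{X_{ci}-x}{\sigma_j}\Big)+o_P(1).$$

The sums on the right have means tending to zero and variances tending to $f_c(x)^{-1}\int_{T_x}\kappa_0^2>0$. Their summands tend uniformly to zero. Different classes are independent. Within a class, the covariance between levels $j<l$ is
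$$O\big(n\sigma_j^m/\sqrt{N_jN_l}\big)=O\big(\sqrt{N_j/N_l}\big)\to0.$$
By the Lindeberg–Feller theorem, these variables converge jointly to independent, centred, nondegenerate Gaussians.

Fix $c$ with $f_c(x)>0$. In the limit, each level independently has probability at least $2^{-C}$ that the variable of $c$ is negative and those of all other present classes are positive. Together with (11), this sign pattern makes $c$ the unique minimiser on that octave. Therefore
$$\liminf_n\Pr\big(c\in\mathcal R(x)\big)\ge1-(1-2^{-C})^J.$$
Letting $J\to\infty$ proves the first claim. Since $\eta_Y(X)>0$ almost surely, dominated convergence gives $\mathbb EO\to1$.

*The shared optimum.* Clearly $G^\star\le1-R^\star$. For the reverse bound, take $h$ as in Theorem 1. It remains to remove ties. Let $(s_j)$ be dense in $(0,\infty)$, let $(U_j)$ be independent and uniform on $[0,1]$, and put
$$w^{(t)}=w_h+t\sum_{j\ge1}2^{-j}U_js_j^2\,\delta_{s_j},$$
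where $\delta_{s_j}$ is a point mass.

If $Y\in\mathcal R(X)$, its continuous loss profile differs from that of every rival. For each $t>0$, it is then almost surely tied with no rival under $w^{(t)}$. As $t\downarrow0$, every minimiser under $w^{(t)}$ is eventually a minimiser under $w_h$. Inequality (5) and Fatou's lemma give
$$G^\star\ge1-R^\star-\sum_c\int|\eta_c-\tilde\eta_c|\,d\mu-(1-O).$$
The memorised scorer has $\varepsilon_h=0$, so Appendix A.2 shows that the sum of integrals tends to zero in mean. Thus $G^\star\to1-R^\star$ and $O-G^\star\to R^\star$. □
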